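# The Metrication Error of Planar Cuts: A Sharp Barrier for Local Coarea Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex discretization of total variation that satisfies the coarea formula can be minimized exactly over binary images. We determine how accurately such a discretization can reproduce a continuous cut in the plane. The metric is any Lipschitz, uniformly positive definite matrix field on the unit square. The error is that of the optimal energy, in the worst case over data terms bounded by a sufficiently large constant.

We prove that every coarea discretization with fixed neighborhood radius and uniformly elliptic local terms has error at least $c\,h\sqrt{\log(1/h)}$ for small pixel size $h$. Hence no graph cut of this kind is first order accurate, however its weights are chosen. We also prove that the bound is attained. Explicit positive weights on the ordinary four-connected grid give error $O(h\sqrt{\log(1/h)})$, for two classes and for the Potts model, with a constant independent of the number of classes.

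## 1. Introduction

Olsson, Byröd, Overgaard and Kahl [16] established a coarea formula for anisotropic total variation and used it to carry thresholding and α-expansion over to the continuum. A main motive was the metrication error of graph cuts, documented in [15]. Computations are done on pixels, however, and the thresholding argument applies to them only if the *discretized* functional has a coarea formula. This raises a question. How accurate can a discretization be if it keeps the coarea formula and does not enlarge its neighborhoods?

We answer it in the plane, for Lipschitz metrics and bounded data terms.

- **A barrier.** A coarea scheme with fixed radius and fixed ellipticity bounds has worst-case error at least $c\,h\sqrt{\log(1/h)}$. The scheme may be nonperiodic, nonplanar, directed or of higher order, and may be redesigned for every $h$.

- **A graph that attains it.** The four-connected grid achieves this rate with weights that depend only on the metric and on $h$. The same weights work for the Potts model with any number of classes.

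Boykov and Kolmogorov [1] remove metrication errors by letting the neighborhoods grow. General coarea discretizations are studied in [9]. With a fixed period and finite range, graph cuts have a crystalline limit [10], so they cannot converge to a Riemannian length. Growing periods allow qualitative approximation of much more general energies [4]. The usual finite difference version of continuous cuts has no coarea formula, and its error is of order $h^{2/3}$ in a denoising example [8]. We know of no published lower bound above order $h$ for arbitrary local weights.

There is related work on graph *distances*. Burago and Ivanov [5] approximate the Euclidean plane within an additive constant, using two superposed lattices whose weights vary in layers according to an equidistributed sequence. We borrow the layering idea from them. For the weighted square grid, [7, 17] obtain polynomial additive errors. Distance estimates do not suffice here, since a data term also detects where a boundary runs.

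That issue appears in the theory of consistent digital segments. Chun et al. [12] connected it with discrepancy, and our staircases follow the ordering construction of [11]. Our lower bound adapts the Haar coefficient method of Roth and Halász [18, 14]. The reflections in our sequence serve the same purpose as Davenport's symmetrization [13].

## 2. Continuous and Discrete Cuts

Let $\Omega=(0,1)^2$, and let $A$ be a Lipschitz field of symmetric matrices with

$$\kappa|\xi|^2\le \xi^TA(x)\xi\le K|\xi|^2,\qquad \kappa>0. \tag{1}$$

For a set $S$ of finite perimeter with normal $\nu$, put $J_A(S)=\int_{\Omega\cap\partial^*S}\sqrt{\nu^TA\nu}$. The continuous cut with data term $g$ has value

$$\operatorname{opt}(g)=\min_S\ J_A(S)+\int_S g .$$

### 2.1. Local Coarea Schemes

Divide $\Omega$ into $n\times n$ pixels of side $h=1/n$. We identify sets of pixels with their unions and their indicators. Distances between pixels are counted in the maximum norm.

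**Definition 2.1** A *$(\rho,\mu)$-scheme*, for an integer $\rho\ge1$ and a number $\mu\ge1$, is a function $J_h$ on real images with the following properties.

- **Coarea.** $J_h$ is convex, and $J_h(u)=\int J_h(\{u>s\})\,ds$.
- **Locality.** On sets, $J_h(U)=h\sum_pF_p(U)$. The term $F_p$ depends only on the pixels within distance $\rho$ of $p$, and vanishes if they are all in $U$ or all outside $U$.
- **Ellipticity.** $0\le F_p\le\mu$, and $F_p(U)\ge1/\mu$ if $U$ separates $p$ from one of its four nearest neighbors.

Ellipticity is the discrete counterpart of (1). The definition covers all graph cuts on the pixels with bounded neighborhoods, nonnegative weights $O(h)$, and nearest-neighbor weights comparable to $h$.

Convexity and the coarea formula, applied to $(1_U+1_V)/2$, give submodularity:

$$J_h(U\cup V)+J_h(U\cap V)\le J_h(U)+J_h(V). \tag{2}$$

Write $\operatorname{opt}_h(g)=\min_U J_h(U)+\int_Ug$. By thresholding, this is also the minimum over images with values in $[0,1]$.

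**Theorem 2.2 (Barrier)** *For every $A$ as above there is $\Lambda_0$ with the following property. Given $\rho$ and $\mu$, there are $c,h_0>0$ such that every $(\rho,\mu)$-scheme with $h\le h_0$ satisfies*

$$\sup_{|g|\le\Lambda_0}|\operatorname{opt}_h(g)-\operatorname{opt}(g)|\ \ge\ c\,h\sqrt{\log(1/h)} .$$

### 2.2. The Potts Model

For a labeling $l$ of $\Omega$ with finitely many classes, let

$$E(l)=\tfrac12\sum_\alpha J_A(\{l=\alpha\})+\int_\Omega g_{l(x)}(x)\,dx .$$

For a labeling of the pixels, let

$$E_h(l)=\sum_{\{p,q\}}w_{pq}\,[l(p)\ne l(q)]+\int_\Omega g_{l(x)}(x)\,dx,$$

where the sum is over pairs of pixels sharing a side.

**Theorem 2.3 (Attainment)** *Let $A$ be as above and let $n$ be a sufficiently large multiple of $4$. There are weights $c_Ah\le w_{pq}\le C_Ah$, depending only on $A$ and $h$, such that*

$$|\min E_h-\min E|\le C\,h\sqrt{\log(1/h)}$$

*for all bounded data with $|g_\alpha-g_\beta|\le\Lambda$. The constant $C$ depends only on $A$ and $\Lambda$.*

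For two classes these weights define a $(1,\mu)$-scheme with $\mu$ independent of $h$. The rates in both theorems are therefore optimal.

Below, $h$ is small, and $c,C$ denote positive constants that depend only on the fixed parameters of the theorem being proved.

## 3. The Barrier

We first show that accuracy forces most local minimizers to stay close to straight lines. We then show that a local scheme has too few minimizers to follow these lines on all scales.

**Local minimizers.** The *frame* of a rectangle $Q$ of pixels consists of the pixels outside $Q$ within distance $2\rho$ of it. By locality, minimizing $J_h$ in $Q$ involves only the values on the frame. We regard a minimizer as a subset of $Q$ and its frame. Inequality (2) gives the following facts.

1. For given frame values there is a smallest minimizer, and it increases with the frame values.
2. Its restriction to a subrectangle is the smallest minimizer for the frame values of that subrectangle.
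3. If $M$ is a minimizer and $U$ contains the part of $M$ in the frame, then $J_h(U\cup M)\le J_h(U)$.

For the last one, note that $U\cap M$ competes with $M$.

**A density estimate.** The next lemma is the standard density argument in discrete form. Let $Q_s$ be the square of pixels within distance $s$ of a pixel $p$ that is far from $\partial\Omega$.

**Lemma 3.1** *Let $p\in U$, $1\le t\le\sqrt n$ and $|g|\le\Lambda_0$. Suppose that deleting $U\cap Q_s$ does not decrease $J_h(U)+\int_Ug$ for any $s\le t$. Then $U\cap Q_t$ has at least $ct^2$ pixels. The corresponding statement holds for the complement of $U$.*

*Proof.* Let $V(s)$ count the pixels of $U\cap Q_s$. After the deletion, an affected term $F_q$ is nonzero only if its neighborhood meets $U\cap(Q_{s+2\rho}\setminus Q_s)$. By ellipticity, the perimeter of $U\cap Q_s$ in pixel units is thus at most

$$C\big(V(s+2\rho)-V(s)\big)+ChV(s).$$

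It is at least $4\sqrt{V(s)}$, while $hV(s)=o(\sqrt{V(s)})$. Hence $V(s+2\rho)\ge V(s)+c\sqrt{V(s)}$. Iterate from $V(0)=1$. ∎

We use the lemma together with a double counting observation.

> (∗) If each of certain marked pixels has $ct^2$ pixels of a set $Z$ within distance $t$, then at most $C\,\#Z/t$ columns lie within distance $10t$ of a marked pixel.

**Martingales.** We also need Burkholder's inequality [6]. If $S(f)$ is the square root of the sum of the squared increments of a finite martingale with last term $f$, then

$$t\,\mathbf P(S(f)\ge t)\le C\,\mathbf E|f|\qquad(t>0). \tag{3}$$

**Proof of Theorem 2.2.** Suppose that the supremum is at most $Bh$, where $1\le B\le\sqrt{\log n}$. We must show that $B\ge c\sqrt{\log n}$.

**STEP I. Discs.** Let $D$ be a disc of radius $r_0\le1/20$ with center $x_0\in[\frac14,\frac34]^2$. Put

$$z(x)=\zeta(|x-x_0|)\frac{A\nu}{\sqrt{\nu^TA\nu}},\qquad \nu=\frac{x-x_0}{|x-x_0|},$$

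where $0\le\zeta\le1$ is smooth, equals $1$ on $[r_0/2,2r_0]$, and vanishes outside $[r_0/4,3r_0]$.

On the annulus $r_0/2\le|x-x_0|\le2r_0$ we have $\operatorname{div}z\ge c/r_0-C$. The first term comes from differentiating $\nu$ and the second from differentiating $A$. Fix $r_0$ so that $\operatorname{div}z\ge1$ there. Then fix $\Lambda_0\ge1+\|\operatorname{div}z\|_\infty$, uniformly in $x_0$.

Every $S$ satisfies $J_A(S)\ge\int_S\operatorname{div}z$, with equality for $S=D$. Accuracy for $g=-\operatorname{div}z$ gives

$$J_h(V)-\int_V\operatorname{div}z\ge-Bh\quad\text{for all }V.$$

Let $U$ be a discrete minimizer for $g=-\operatorname{div}z+1-2\cdot1_D$. Accuracy for this $g$ gives

$$J_h(U)-\int_U\operatorname{div}z+|U\triangle D|\le Bh .$$

For the rest of the proof we measure lengths and areas in pixels. The two inequalities imply

$$|U\triangle D|+|V\setminus U|\le2Bn \tag{4}$$

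whenever $V\supset U$, $J_h(V)\le J_h(U)$, and $V\setminus U$ lies in the annulus.

**STEP II. Most local minimizers are nearly straight.** Let $R\asymp n^{1/3}$ be a power of two. Consider the integer triples $(a,u,v)$ with $0\le v-u<R$ and with $a,u$ within $n/16$ of $n/2$. We let $u$ run only through complete intervals $[jR,(j+1)R)$. The number of triples is comparable to $n^2R$.

To a triple attach the box

$$Q=[a,a+R)\times[(j-1)R,(j+3)R).$$

Fill its frame below height $u$ on the left, below height $v$ on the right, and along the bottom. Leave the rest empty. Let $M$ be the smallest minimizer. Let $H$ consist of the pixels with center below the line through $(a,u)$ and $(a+R,v)$. We claim that at least half of the triples satisfy

$$|Q\cap(M\triangle H)|\le CBR. \tag{5}$$

Let $W_0=C_1B$ with $C_1$ large. Say that a disc from Step I *matches* the triple if its upper arc has height in $[u+W_0,u+W_0+1)$ at $a$, and in $[v+W_0,v+W_0+1)$ at $a+R$. The map from the center to these two heights has Jacobian comparable to $R/n$. So the matching centers have area comparable to $n/R$. Near $Q$, the arc lies $W_0+O(1)$ above the line, because $R^2\ll n$.

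Fix a disc and its set $U$. For each $a$ it matches at most one triple. Call the match *successful* if $U$ contains the filled part of the frame.

An unsuccessful match gives a pixel of $D\setminus U$ in the frame. The square around that pixel of radius $W_0/4$ (for a side) or $R/4$ (for the bottom) lies in $D$. By Lemma 3.1, (∗) and (4), there are at most $CBn/W_0$ unsuccessful matches.

Add the minimizers of the successful matches to $U$, one at a time. By fact 3 this never increases $J_h$, so (4) applies to the result. Each pixel lies in at most $R$ of the boxes. Hence

$$\sum_{\text{successful}}|(Q\cap M)\setminus D|\le2BnR .$$

Now choose a triple uniformly, and then a matching center uniformly. The joint density is $O(n^{-3})$, and the centers cover an area at most $n^2$. Therefore

$$\mathbf P(\text{failure})\le CB/W_0,\qquad \mathbf E\big[1_{\rm success}\,|(Q\cap M)\setminus D|\big]\le CBR .$$

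Also $|(Q\cap D)\setminus H|\le CW_0R$. For large $C_1$, Markov's inequality gives $|(Q\cap M)\setminus H|\le CBR$ for three quarters of the triples.

This argument did not use that $M$ is the smallest minimizer. It applies equally to complements, with discs above the line, and then bounds $(Q\cap H)\setminus M$. The claim follows.

Fix a box in which at least $R^2/2$ of the $R^2$ pairs $(u,v)$ satisfy (5). Call these pairs *good*. Renumber the columns of the box as $0,\dots,R-1$, and write $s=(v-u)/R$ for the slope.

**STEP III. A minimizer misses its slope on many scales.** For a column $a$, the *state* $X_a$ is the restriction of $M$ to the $2\rho$ columns starting at $a$. Call a pair *tame at $a$* if $M$ and $H$ agree in these columns at all pixels more than $W$ above or below the line.

Here $W\ge2\rho$ is a power of two comparable to a large multiple of $B$. By Lemma 3.1, (∗) and (5), each good pair is tame at all but $R/1000$ columns of $[R/4,3R/4]$. The lemma also applies near the top and bottom of the box, because the frame agrees with $H$ there.

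Let $f(m)$ be the number of pixels of $M\cap Q$ in column $m$, minus the height of the line above the bottom of the box at the middle of that column. For good pairs,

$$\sum_m|f(m)|\le CBR. \tag{6}$$

Let $\hat f(a,r)$ be the mean of $f$ on the right half of $[a,a+r)$ minus its mean on the left half. By fact 2, the states $X_a$ and $X_{a+r}$ determine $M$ between them. Thus, for some function $\Psi_{a,r}$,

$$\hat f(a,r)=\Psi_{a,r}(X_a,X_{a+r})-sr/2. \tag{7}$$

Let $\varepsilon$ be a small power of two, to be fixed shortly. Put

$$q=\log_2(W/\varepsilon),\qquad N=\lfloor(\log_2R)/(4q)\rfloor.$$

We use the $qN$ scales $r=2W,4W,\dots,2^{qN}W$. They are all at most $\sqrt R$.

Fix $a\in[R/4,R/2)$ and a state $X$. Consider the pairs that are tame at $a$ and have $X_a=X$. The heights of their lines at $a$ lie in an interval of length $CW$. To the right of $X_a$, their minimizers depend only on $v$, and increase with $v$ by fact 1. *Their states at $a+r$ therefore form a chain under inclusion.*

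Restrict further to pairs that are tame at $a+r$ and whose slopes lie in one dyadic interval of length $W/r$. Their states at $a+r$ agree outside $CW$ rows. Being a chain, they number at most $CW$. By (7), for each such state the condition $|\hat f(a,r)|\le\varepsilon$ confines $s$ to an interval of length $4\varepsilon/r$.

We conclude that there is a set $I_r=I_r(a,X)\subset[0,1)$ with three properties:

- It contains the slope of every pair under consideration that is tame at $a+r$ and has $|\hat f(a,r)|\le\varepsilon$.
- It is a union of dyadic intervals of length $\varepsilon/r$.
- It fills at most a fraction $C_2\varepsilon$ of each dyadic interval of length $W/r$.

The constant $C_2$ is independent of $\varepsilon$. Choose $\varepsilon$ with $C_2\varepsilon\le1/16$.

Split the scales into $q$ geometric progressions of ratio $W/\varepsilon$, each of length $N$. By successive conditioning, any $k$ of the sets $I_r$ from one progression intersect in measure at most $16^{-k}$. So the slopes that lie in at least half of all the $I_r$ have measure at most

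$$q\,2^N16^{-N/2}=q\,2^{-N}.$$

The same bound holds for their proportion among the multiples of $1/R$, since $\varepsilon/r\ge1/R$.

At most $CR\,2^{CW}$ states occur for pairs that are tame at $a$. A state and a slope leave at most $CW$ choices of $u$. Hence the number of pairs that are tame at $a$ and have their slope in at least half of the sets $I_r(a,X_a)$ is at most

$$CR^2\,W\,2^{CW}q\,2^{-N}=o(R^2).$$

Here we used $W=O(\sqrt{\log n})$ and $N\ge c\log n/\log\log n$.

Choose a good pair, a column $a\in[R/4,R/2)$ and a scale $r$ uniformly and independently. Then $|\hat f(a,r)|\le\varepsilon$ has probability at most $\frac12+\frac8{1000}+o(1)$. So some good pair satisfies

$$\mathbf P_{a,r}\big(|\hat f(a,r)|>\varepsilon\big)\ge0.45. \tag{8}$$

**STEP IV. The misses add up.** Fix this pair, and let $r_*$ be the largest scale. Choose a column $o$ uniformly in $[R/4,R/2)$, and then a column $x$ uniformly in $[o,o+r_*)$. Given $o$, consider the dyadic martingale of $f$ on $[o,o+r_*)$.

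Its increment at scale $r$ has absolute value $|\hat f(a,r)|/2$, where $a=o+r\lfloor(x-o)/r\rfloor$. The law of $a$ is within $O(r_*/R)$ of the uniform law in (8). So the expected fraction of scales with an increment above $\varepsilon/2$ is at least $0.4$. With probability at least $1/4$, this fraction is at least $1/5$.

Apply (3), average over $o$, and use (6):

$$\frac14\cdot\frac\varepsilon2\sqrt{qN/5}\ \le\ C\,\mathbf E|f(x)|\ \le\ CB .$$

Since $qN\ge c\log n$, the theorem follows. ∎

## 4. Anisotropic Weights on the Four-Connected Grid

Group the pixels into *cells* of $4\times4$ pixels. In Sections 4 and 5 the unit of length and of cost is $4h$. The cell corners, called *nodes*, are then integer points. Put

$$\omega=\sqrt{\log(1/h)},\qquad \delta=h\omega,\qquad T=2^\lambda\asymp\delta^{-1/2},$$

where $\lambda$ is an integer. Note that $\lambda\asymp\omega^2$.

The *cost* of a curve is $\int\varphi(\gamma,\gamma')$, where $\varphi(x,v)=\sqrt{(v^\perp)^TA(4hx)\,v^\perp}$. For a unit vector $\theta$, let $\xi(x,\theta)=\nabla_v\varphi(x,\theta)$. By (1),

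$$\varphi(x,v)-\xi(x,\theta)\cdot v\ \ge\ c|v|\,\Big|\frac v{|v|}-\theta\Big|^2, \tag{9}$$

and the left side vanishes when $v$ has direction $\theta$. The angular derivative of $\xi$ is a multiple of $\theta^\perp$ with coefficient at least $c$. Both $\xi$ and its angular derivatives are $O(h)$-Lipschitz in $x$.

### 4.1. A Reflected Sequence

Let $\psi_0(t)=t/2$ and $\psi_1(t)=1-t/2$. Write $m_0,m_1,\dots$ for the binary digits of $m\ge0$, and $\oplus$ for addition modulo $2$. Define

$$\tau^{(0)}_m=\tfrac12,\qquad \tau^{(j)}_m=\psi_{m_0\oplus m_1}\big(\tau^{(j-1)}_{\lfloor m/2\rfloor}\big),\qquad \tau_m=\tau_m^{(\lambda)}.$$

The sequence $\tau_m$ has period $2T$. Each aligned block of $T$ terms runs through the midpoints $(i+\frac12)/T$. Let $\bar f$ be the mean of a function $f$ on these midpoints, and set

$$S_m(f)=\sum_{i<m}\big(f(\tau_i)-\bar f\big),\qquad \Delta(m,\sigma)=S_m(1_{[0,\sigma)}).$$

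**Lemma 4.1** *(a) Let $f$ be Lipschitz, and put $\|f\|_*=\sup|f'|+\operatorname{Var}f'$. Then $|S_m(f)|\le2\|f\|_*$ and $|\bar f-\int_0^1f|\le\|f\|_*/T^2$.*

*(b) We have $|\Delta|\le\lambda$ and $|\Delta(m,\sigma)-\Delta(m,\sigma')|\le1+T|\sigma-\sigma'|$. For each $\sigma$, the mean of $\Delta(m,\sigma)^2$ over a period is at most $C\lambda$.*

*Proof.* Assume $\bar f=0$, and let $\mathcal Lf=f\circ\psi_0+f\circ\psi_1$. Pairing consecutive indices $\lambda$ times gives

$$S_m(f)=\sum_{j<\lambda}Z_j,\qquad Z_j=m_j\,(\mathcal L^jf)\big(\tau^{(\lambda-j)}_{\lfloor m/2^j\rfloor-1}\big),$$

with $Z_j=0$ if $m_j=0$. The function $\mathcal L^jf$ has mean zero on the midpoints of the $2^{\lambda-j}$ dyadic intervals. Hence $|Z_j|\le\operatorname{Var}\mathcal L^jf\le\operatorname{Var}f$.

(a) The derivative of $\mathcal L^jf$ is $2^{-j}$ times an alternating sum of values of $f'$ at increasing points. So $|Z_j|\le2^{-j}\|f\|_*$. The second assertion is the error bound of the midpoint rule.

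(b) Now $\operatorname{Var}f\le1$, so $|Z_j|\le1$. The second bound holds because only the last incomplete block contributes to $S_m$.

For the mean square, let $j+r<\lambda$, fix the digits above $m_{j+r}$, and take $m_j=1$. As $m_{j+1},\dots,m_{j+r}$ vary, the argument in $Z_j$ visits each dyadic interval of length $2^{-r}$ once. So the conditional mean of $Z_j$ is at most $2^{-r}$ in absolute value. The term $Z_{j+r+1}$ depends only on the fixed digits. Thus $|\mathbf E Z_jZ_{j+r+1}|\le2^{-r}$, and we sum over $j$ and $r$. ∎

Define

$$D_\theta(z)=1+|\Delta(z^1,\sigma_1)|+|\Delta(z^2,\sigma_2)|$$

for a node $z=(z^1,z^2)$, where $\sigma_1=\min(1,|\theta_2/\theta_1|)$ and $\sigma_2=\min(1,|\theta_1/\theta_2|)$. One of the two $\Delta$-terms always vanishes, since $\Delta(m,1)=0$.

### 4.2. Weights on the Cells

A *step* joins two nodes along a side or a diagonal of a cell. To define its weight, freeze $x$ at its midpoint and put

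$$t(s)=\partial_2\varphi(1,s),\qquad \tilde t(s)=\partial_1\varphi(s,1),\qquad \varphi_\pm=\varphi(1,\pm1).$$

Both $t$ and $\tilde t$ have derivative at least $c$ on $[-1,1]$. By homogeneity, $\varphi_+=t(1)+\tilde t(1)$ and $\varphi_-=-t(-1)-\tilde t(-1)$.

In column $m$ and row $m'$ of the cells, let $\tau=\tau_m$ and $\tau'=\tau_{m'}$. Set

$$\chi=\tfrac12\big(t(\tau)+t(-\tau)-\varphi_++\varphi_-\big),$$

and define $\tilde\chi$ in the same way from $\tilde t$ and $\tau'$. The weights are

$$\begin{aligned}
w_\rightarrow&=\varphi_++\chi-t(\tau)=\varphi_--\chi+t(-\tau),&\quad w_\nearrow&=\varphi_++\chi+\tilde\chi,\\
w_\uparrow&=\varphi_++\tilde\chi-\tilde t(\tau')=\varphi_--\tilde\chi+\tilde t(-\tau'),&\quad w_\searrow&=\varphi_--\chi-\tilde\chi .
\end{aligned} \tag{10}$$

A reversed step has the same weight.

To see that the weights are positive, let

$$x_+=t(1)-t(\tau),\qquad x_0=t(\tau)-t(-\tau),\qquad x_-=t(-\tau)-t(-1),$$

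and define $y_+,y_0,y_-$ likewise from $\tilde t$ and $\tau'$. These six numbers are nonnegative, with $x_0+x_\pm\ge c$ and $y_0+y_\pm\ge c$. If $\Sigma$ is their sum, then

$$2w_\rightarrow=\Sigma-x_0,\quad 2w_\uparrow=\Sigma-y_0,\quad w_\nearrow+w_\searrow=\Sigma,\quad w_\nearrow-w_\searrow=x_--x_++y_--y_+ .$$

Consequently

$$|w_\nearrow-w_\searrow|+c\ \le\ 2w\ \le\ w_\nearrow+w_\searrow\qquad(w=w_\rightarrow,\,w_\uparrow). \tag{11}$$

In particular, all four weights lie between positive constants.

**Lemma 4.2 (Calibration)** *For each unit vector $\theta$ there is a function $X_\theta$ on the nodes such that every step from $z$ to $z'$ has weight*

$$w=e(\theta)+\int_{[z,z']}\xi(x,\theta)\cdot dx+X_\theta(z')-X_\theta(z)+O(\delta), \tag{12}$$

*with an excess $0\le e(\theta)\le C$. Moreover,*

$$|X_\theta|\le C,\qquad |X_{\theta'}(z)-X_\theta(z)|\le C\big(D_\theta(z)|\theta'-\theta|+T|\theta'-\theta|^2\big). \tag{13}$$

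*If $\theta$ is the direction of $(1,s)$ with $0\le s\le1$, the excess vanishes for steps $(1,1)$ in columns with $\tau\le s$, and for steps $(1,0)$ in columns with $\tau\ge s$. The analogous statement holds in the other octants.*

*Proof.* For $\theta$ in the direction of $(1,s)$ with $|s|\le1$, put

$$Q=t(s)+\tilde\chi,\qquad P=\begin{cases}\varphi_++\chi-t(\max(\tau,s)),&s\ge0,\\ \varphi_--\chi+t(\min(-\tau,s)),&s\le0.\end{cases}$$

Exchange the coordinates for the directions $(s,1)$, and change both signs for $-\theta$. These definitions agree on the diagonals. Indeed, $(P,Q)=(\tilde t(1)+\chi,\ t(1)+\tilde\chi)$ in direction $(1,1)$, and $(P,Q)=(-\tilde t(-1)-\chi,\ t(-1)+\tilde\chi)$ in direction $(1,-1)$.

Define $e(\theta)=w-(P,Q)\cdot(z'-z)$. We check its sign for the directions $(1,s)$.

- We have $w_\rightarrow\ge P\ge w_\rightarrow-\max(x_+,x_-)\ge-w_\rightarrow$.
- We have $|Q|\le w_\uparrow$, since $w_\uparrow-Q=y_++t(1)-t(s)$ and $w_\uparrow+Q=y_-+t(s)-t(-1)$.
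- The sum $P+Q$ is nondecreasing in $s$ and equals $w_\nearrow$ for $s\ge\tau$. The difference $P-Q$ is nonincreasing and equals $w_\searrow$ for $s\le-\tau$.
- At $s=-1$, (11) gives $P+Q\ge w_\searrow-2w_\uparrow\ge-w_\nearrow$. At $s=1$ it gives $P-Q\ge-w_\searrow$ in the same way.

So $e(\theta)\ge0$ for all eight steps, with equality in the stated cases.

Both $\chi$ and $\tilde\chi$ have integral zero over $[0,1]$. Direct integration then gives

$$\int_0^1P\,d\tau=\varphi(1,s)-s\,t(s)=\xi_1,\qquad \int_0^1Q\,d\tau'=t(s)=\xi_2 .$$

Set $X_\theta(z)=S_{z^1}(P)+S_{z^2}(Q)$, with the metric frozen at $z$. The norms $\|P\|_*$ and $\|Q\|_*$ are bounded. Moving the freezing point by $O(1)$ changes $P$ and $Q$ by $O(h)$ in this norm, because the position of the kink does not depend on $x$. Lemma 4.1(a) now yields (12) and $|X_\theta|\le C$.

Finally, $|\partial_sX_\theta(z)|=t'(s)\,|\Delta(z^1,|s|)|$ for almost all $s$, and similarly in the other sectors. Integrating and using Lemma 4.1(b) gives (13). ∎

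### 4.3. From Cells to Pixels

Give the pixel corners in a cell the coordinates $\{0,\dots,4\}^2$. Fix a small constant $\varepsilon_0>0$, and weight the pixel sides as follows.

- Along a cell side of weight $w$, use $\varepsilon_0,\ w/2-\varepsilon_0,\ w/2-\varepsilon_0,\ \varepsilon_0$.
- Consider the path $(1,0),(1,1),(2,1),(2,2)$ and its three rotations about $(2,2)$. Each starts next to a corner of the cell. Give its three edges the weight $(w/2-\varepsilon_0)/3$, where $w$ is the weight of the diagonal through that corner.
- The edges so far are *light*, and they connect all pixel corners of the cell. Give every other edge a constant weight that exceeds the light distance between its ends.

The weight $w_{pq}$ in Theorem 2.3 is $4h$ times the weight of the side shared by $p$ and $q$.

For curves with the same endpoints, let $\operatorname{Area}(\gamma,\gamma')$ be the integral of the absolute winding number of $\gamma-\gamma'$. It satisfies the triangle inequality and is subadditive under concatenation.

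**Lemma 4.3** *A walk of $O(1/h)$ steps can be replaced by a walk along $O(1/h)$ pixel sides with the same ends. The converse holds for walks that start and end at nodes. In both cases the weight grows by at most $O(1)$, and the area between the walks is $O(1/h)$.*

*Proof.* Every step is realized by a light path of the same weight. This proves the first assertion.

For the converse, replace the other edges by light detours and cancel immediate reversals. Contracting the edges of weight $\varepsilon_0$ next to the nodes gives a walk along cell sides and half-diagonals. Give a half-diagonal half the weight of its diagonal. Call a turn *sharp* if it occurs between a side and a half-diagonal of the same cell. The light walk has weight at least

$$(\text{weight of the new walk})-2\varepsilon_0\,(\text{number of sharp turns}). \tag{14}$$

Shortcut a sharp turn by the third edge of its triangle. By (11) this saves a fixed amount, and it destroys at most two sharp turns. So (14) does not increase if $\varepsilon_0$ is small. Each shortcut reduces the number of edges, and eventually no sharp turn remains.

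Now discard passages through a cell center that return to the same corner. Replace those between adjacent corners by the cell side, which by (11) costs at most $O(h)$ each. The result is a walk of steps. There were $O(1/h)$ operations, and each swept area $O(1)$. ∎

## 5. Exchanging Curves and Walks

The cost of a walk of steps is its total weight. All curves lie in the closed square.

**Proposition 5.1** *Fix $C_0$. Let $\gamma$ join two nodes and have Euclidean length at most $C_0/h$. Suppose it is either a polygonal curve with its $\varphi$-cost or a walk of steps with its weight. Then there is a $\gamma'$ of the other kind, with the same ends, such that*

$$\operatorname{cost}(\gamma')+C_0h\operatorname{Area}(\gamma,\gamma')\le\operatorname{cost}(\gamma)+C\omega .$$

**A common description.** In both cases we represent $\gamma$ by nodes $z_0,\dots,z_N$, with $N\le C/h$ and bounded increments. Its pieces have costs $w_k\in[c,C]$ satisfying

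$$w_k=e_k(\theta)+\int_{[z_{k-1},z_k]}\xi(x,\theta)\cdot dx+Y_\theta(k)-Y_\theta(k-1)+O(\delta). \tag{15}$$

Here $0\le e_k\le C$, and $Y_\theta(k)$ obeys (13) at $z_k$.

For a walk, take $Y_\theta(k)=X_\theta(z_k)$. A curve of length less than $1$ is closed and can be discarded. Any other curve is cut into pieces of Euclidean length between $1$ and $2$. Let $z_k$ be a node nearest to the $k$th break point $\gamma(k)$. Let $e_k$ be the integral of the left side of (9) over the piece, and put $Y_\theta(k)=\xi(z_k,\theta)\cdot(\gamma(k)-z_k)$.

When estimating areas we may replace $\gamma$ by the polygon through the $z_k$, since they enclose area $O(1/h)$.

Let $L_0=\lceil T\omega\rceil$, so that $hL_0^2\asymp\omega$. For $L_0\le L\le1/h$ we have

$$\delta\le Ch^2L^2,\qquad \omega+L/T\le ChL^2,\qquad T/L=o(1),\qquad \omega^2/L=o(1). \tag{16}$$

**Lemma 5.2 (Flatness)** *Let $L_0\le L\le1/h$. Consider at most $L$ consecutive pieces, with total excess $e$ for a direction $\theta$. Put $\Theta=(Le+h^2L^4)^{1/2}$. Then, summing over their nodes,*

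$$\sum_kD_\theta(z_k)^2\le C(1+e)L\omega^2. \tag{17}$$

*Moreover, there is a line parallel to $\theta$ such that $d_k=\operatorname{dist}(z_k,\text{line})+D_\theta(z_k)$ satisfies $\sum_kd_k^2\le CL\Theta^2$.*

*Proof.* By symmetry assume $\theta_1\ge|\theta_2|$. Split the pieces into groups of $G$, a large constant. Consider a complete group with excess at most $1$ and displacement $v$. Applying (15) for $\theta$ and for the direction of $v$ gives, with $x$ frozen,

$$\xi(x,\theta)\cdot v\ge cG-C,\qquad \varphi(x,v)-\xi(x,\theta)\cdot v\le C .$$

The constants are independent of $G$ once $h$ is small. For large $G$, (9) forces the first coordinate of $v$ to be positive.

The initial nodes of the groups thus form at most $1+e$ runs with strictly increasing first coordinate. By Lemma 4.1(b), each run contributes $O(L\omega^2)$ to the sum. Since $D_\theta$ varies by $O(1)$ within a group, (17) follows.

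Next let $\theta'$ be $\theta$ rotated by $\pm\zeta$, where $\zeta=\Theta/L$. Subtract the identities (15) for $\theta$ and $\theta'$, and sum from $z_j$ to $z_k$. As the excesses for $\theta'$ are nonnegative,

$$\int\big(\xi(x,\theta')-\xi(x,\theta)\big)\cdot dx\le e+C\delta L+C\zeta\big(D_\theta(z_j)+D_\theta(z_k)\big)+CT\zeta^2 .$$

Freezing $x$ changes the left side by $O(\zeta hL^2)$. Linearizing in the angle changes it by $O(\zeta^2L)$. These errors, as well as $e$, $\delta L$ and $T\zeta^2$, are $O(\zeta\Theta)$. Using both signs, we obtain

$$|\theta^\perp\cdot(z_k-z_j)|\le C\big(\Theta+D_\theta(z_j)+D_\theta(z_k)\big).$$

Take the line through a node with the smallest $D_\theta$, and apply (16) and (17). ∎

**Proof of Proposition 5.1.** Let $L_0\le L\le1/(3h)$. For integers $i$ consider the *windows* $I_i=[i,i+L]\cap[0,N]$ that contain at least one piece. Let $v_i$ be the displacement over $I_i$, and let $\theta_i$ be its direction, chosen arbitrarily if $v_i=0$. Let $e(I_i)$ be the excess of the window for $\theta_i$, and put

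$$\mathcal E(L)=\frac1L\sum_ie(I_i).$$

We use the same definition for all window lengths up to $1/h$. Note that $\mathcal E\le C/h$.

**STEP I. One window.** If $\gamma$ is a walk, replace the window by its chord. The cost of the chord is $\int\xi(x,\theta_i)\cdot dx$. By Green's theorem, this differs from the integral along the window by $O(h)$ times the enclosed area.

If $\gamma$ is a curve, use a *staircase* instead. Suppose $v_i=(M,k)$ with $0\le k\le M$ and $M>0$. The other octants are symmetric, and for $v_i=0$ we use the empty walk. Take diagonal steps in the $k$ columns with the smallest $\tau$, and horizontal steps in the others.

Let $D$ be the sum of the values of $D_{\theta_i}$ at the two ends. The set of chosen columns contains, or is contained in, the set of columns with $\tau<k/M$. Their sizes differ by $O(D+L/T)$. So in column $m$ the staircase is within $|\Delta(m,k/M)|+O(D+L/T)$ of the chord. Lemma 4.1(b) and (16) give

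$$\operatorname{Area}(\text{staircase},\text{chord})\le CL(D+hL^2). \tag{18}$$

By Lemma 4.2, the staircase has zero excess for some direction $\theta^*$. Apply (12) for $\theta^*$, move the integral to the chord, and use (9) and (13). The weight of the staircase is then at most the cost of the chord, plus the increment of $X_{\theta_i}$, plus $O(\delta L+h\operatorname{Area})$, plus

$$-c|v_i||\theta^*-\theta_i|^2+CD|\theta^*-\theta_i|+CT|\theta^*-\theta_i|^2 .$$

The last expression is at most $CD^2/L$ if $|v_i|\ge cL$. In all cases it may be replaced by a constant, since $X$ is bounded.

Let $\Gamma_i$ be the chord or the staircase. Put $Z_\theta(k)=-Y_\theta(k)$ for chords and $Z_\theta(k)=X_\theta(z_k)-Y_\theta(k)$ for staircases. Combining the above with (15) gives

$$\operatorname{cost}(\Gamma_i)+C_0h\operatorname{Area}(I_i,\Gamma_i)\le\operatorname{cost}(I_i)-e(I_i)+\big[Z_{\theta_i}\big]_{I_i}+C(\delta L+h\mathcal A_i+b_i). \tag{19}$$

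The bracket denotes the increment over $I_i$. The quantity $\mathcal A_i$ is the area between window and chord, plus that in (18) if a staircase is used. We may take $b_i=1$, or $b_i=D^2/L$ if $|v_i|\ge cL$.

**STEP II. Averaging.** For each residue modulo $L$, concatenate the $\Gamma_i$ with $i$ in that class. The brackets in (19) telescope, except for $O(1)$ at the ends and the junction terms

$$\jmath_i=|Z_{\theta_{i-L}}(i)-Z_{\theta_i}(i)| .$$

A class contains at most two windows with fewer than $L$ pieces. For these, Lemma 5.2, (18) and $D_\theta\le C\omega^2$ give $\mathcal A_i\le CL(\Theta+\omega^2)$. Their errors in (19), together with the adjacent junctions, are therefore at most $e(I_i)/2+ChL^2$ each.

For a complete window let

$$\mathrm{err}_i=\delta L+h\mathcal A_i+b_i+\jmath_i,$$

omitting $\jmath_i$ if $I_{i-L}$ is not complete. For each $m\in[i-2L,i-L]$, the long window $[m,m+3L]\cap[0,N]$ contains both $I_{i-L}$ and $I_i$. Apply Lemma 5.2 to it, with its own direction $\bar\theta$ and excess $\bar e_m$. This gives $\Theta$ and the numbers $d_k$. For the complete windows inside it, put

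$$r_i=d_i+d_{i+L}+\Theta,\qquad\text{so that}\qquad\sum_ir_i^2\le CL\Theta^2 .$$

By (15), $\xi(z_i,\bar\theta)\cdot v_i\ge cL-C\Theta$. Thus either $r_i\ge cL$, or else $|v_i|\ge cL$ and $\theta_i$ is bounded away from $-\bar\theta$. Since $|\bar\theta^\perp\cdot v_i|\le r_i$, in both cases

$$|\theta_i-\bar\theta|\le Cr_i/L,\qquad D_{\theta_i}\le CD_{\bar\theta}+CTr_i/L. \tag{20}$$

The area enclosed by a closed curve is at most the integral along it of the distance to any fixed line. With (18) and (20), this gives $\mathcal A_i\le CLr_i$.

Write $\bar D_i=D_{\bar\theta}(z_i)+D_{\bar\theta}(z_{i+L})$. The two cases above, and (13), give

$$b_i\le C\frac{\bar D_i^2}{L}+o(1)\frac{r_i^2}{L},\qquad \jmath_i\le C\frac{\bar D_i(r_{i-L}+r_i)}{L}+C\frac{T(r_{i-L}^2+r_i^2)}{L^2}.$$

So for any fixed $\eta>0$ and small $h$,

$$\mathrm{err}_i\le\eta\,\frac{r_{i-L}^2+r_i^2}{L}+C_\eta\Big(\frac{\bar D_i^2}{L}+h^2L^3\Big),$$

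where $r_{i-L}$ is omitted together with $\jmath_i$. Sum over $i\in[m+L,m+2L]$ and use (16) and (17). The result is at most $C\eta L\bar e_m+C_\eta h^2L^4$.

Each $i$ occurs for at least $L$ values of $m$, and there are $O(1/h)$ values of $m$. Hence

$$\frac1L\sum_i\mathrm{err}_i\le C\eta\,\mathcal E(3L)+C_\eta hL^2 .$$

Let $\Phi$ be the infimum of $\operatorname{cost}(\gamma')+C_0h\operatorname{Area}(\gamma,\gamma')-\operatorname{cost}(\gamma)$ over the admissible $\gamma'$. Averaging over the $L$ classes and choosing $\eta$ small gives

$$\Phi\le-\tfrac12\mathcal E(L)+\tfrac1{20}\mathcal E(3L)+ChL^2. \tag{21}$$

**STEP III. Summing over scales.** Let $L_j=3^jL_0$, and let $j_*$ be the last index with $L_j\le1/h$. Multiply (21) for $L=L_j$ by $10^{-j}$, and sum over $j<j_*$. The excess terms telescope:

$$\Phi\sum_{j<j_*}10^{-j}\le\tfrac12\,10^{-j_*}\mathcal E(L_{j_*})+C\omega\sum_j(9/10)^j .$$

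Now $9^{-j_*}\asymp h^2L_0^2\asymp h\omega$ and $\mathcal E\le C/h$. Therefore $\Phi\le C\omega$. ∎

## 6. Multi-Class Segmentation

### 6.1. Proof of Theorem 2.3

We return to the original units. Every finite-perimeter labeling of $\Omega$ is an $L^1$ limit of polygonal labelings whose total interface lengths converge [3]. By Reshetnyak's continuity theorem their energies converge too. So it suffices to turn a polygonal labeling into a pixel labeling, and conversely, while increasing the energy by at most $C\delta$.

**STEP I. Few arcs.** In both models an interface costs between $c$ and $C$ per unit length. We may assume that the total interface cost is at most $\Lambda$, since otherwise a constant labeling is better.

Call the components of the complement of the interface *faces*. Give a face the label of an adjacent face whenever this does not increase the energy. Each such move reduces the number of faces, so the process stops.

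At the end, a face $F$ with at most $11$ neighbors has relative perimeter at most $C\Lambda|F|$. Otherwise it could have been merged with the neighbor sharing the longest boundary. The relative isoperimetric inequality then gives $|F|\ge c$.

The adjacency graph of the faces is planar, so at least half of them have at most $11$ neighbors. Hence there are $O(1)$ faces. By Euler's formula the interface consists of $O(1)$ arcs $\gamma_i$, possibly closed. Each has a fixed label $\alpha_i$ on its left and $\beta_i$ on its right. None of these bounds involves the number of classes.

**STEP II. Replacing the arcs.** Extend each arc by length $O(h)$ so that it ends at nodes. Use the same extension for all arcs meeting at a point, and follow pixel sides in the discrete case. Extend endpoints on $\partial\Omega$ along $\partial\Omega$.

Let $\mathbf e_\alpha$ be the coordinate vectors indexed by the classes. Inside $\Omega$, the extensions cancel in the formal sum $\sum_i(\mathbf e_{\alpha_i}-\mathbf e_{\beta_i})\gamma_i$.

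Proposition 5.1 and Lemma 4.3 give replacements $\gamma_i'$ in the other model with

$$\sum_i\big(\operatorname{cost}(\gamma_i')+\Lambda\operatorname{Area}(\gamma_i,\gamma_i')\big)\le\sum_i\operatorname{cost}(\gamma_i)+C\delta. \tag{22}$$

The new arcs may cross, so we recover a labeling from winding numbers. Put

$$u(x)=\mathbf e_{l(x)}+\sum_i(\mathbf e_{\alpha_i}-\mathbf e_{\beta_i})\operatorname{wind}(\gamma_i'-\gamma_i,x).$$

The jumps along the old arcs cancel, so $u$ jumps only across the new arcs. Set $l'=\alpha$ where $u=\mathbf e_\alpha$, and use one fixed label everywhere else.

The interface of $l'$ lies in $\bigcup_i\gamma_i'$. Thus $l'$ is a labeling of the required kind, with interface cost at most $\sum_i\operatorname{cost}(\gamma'_i)$. It differs from $l$ on an area at most $\sum_i\operatorname{Area}(\gamma_i,\gamma_i')$. By (22), the energy has increased by at most $C\delta$. ∎

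### 6.2. Minimizers and α-Expansion

**Corollary 6.1** *Assume the setting of Theorem 2.3, and let $\delta=h\sqrt{\log(1/h)}$.*

*(a) For every pixel labeling $l'$ there is a labeling $l$ with $E(l)+|\{l\ne l'\}|\le E_h(l')+C\delta$. In particular, every minimizer of $E_h$ agrees, outside an area $C\delta$, with a labeling whose continuous energy is within $C\delta$ of optimal.*

*(b) If all $g_\alpha\ge0$, every local minimum $\hat l$ of $E_h$ under α-expansion satisfies $E_h(\hat l)\le2\min E+C\delta$.*

*Proof.* For (a), apply Theorem 2.3 to the data $g_\alpha+1_{\{l'\ne\alpha\}}$. For (b), combine Theorem 2.3 with the bound $E_h(\hat l)\le2\min E_h$ of [2], which holds for Potts energies with nonnegative terms. ∎

So ordinary expansion moves on the four-connected grid satisfy the factor 2 bound of [16] against the continuous optimum, up to the additive term $C\delta$.

## 7. Implementation

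The weights are given by (10) and the pattern of Section 4.3. They require a bounded number of evaluations of $A$ per cell and a table of the $2T$ numbers $\tau_m$. The graph, the data terms and the max flow algorithm are the usual ones. Our results are asymptotic. We have not optimized the constants, and we report no experiments.

**Remark.** Both theorems are planar, and the proof of the barrier uses all three conditions of Definition 2.1. We do not know whether ellipticity can be dropped, or whether a local convex scheme without a coarea formula can be first order accurate for all bounded data.
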